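# FilterGen: Minimax Counterfactual Language Modeling When the Outcome Model Hallucinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust methods learn a counterfactual generative model from confounded real data and from synthetic data produced by an outcome model. For language models, the existing guarantee has a constant that is exponential in the sequence length. It is also void if the outcome model hallucinates, that is, if it can produce a sequence that the real process cannot. We determine what is achievable without these restrictions. Against $M$ arbitrary candidate models, the minimax Kullback–Leibler regret from $n$ observations has order $(\log M)/n+\mathcal R$. The remainder $\mathcal R$ pairs the squared propensity errors with the squared Hellinger errors of the outcome model, both sorted in decreasing order. The constants depend only on overlap. No procedure based on augmented inverse probability weighted risks attains this rate, whatever its loss or optimizer. With nuisance errors $n^{-1/4}$, such procedures incur regret of order at least $n^{-3/4}$, although $n^{-1}$ is possible. We introduce FilterGen, which discards synthetic data that the real data fail to support. Without knowing the accuracy of either nuisance, it attains the minimax rate up to logarithmic factors.

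## 1 Introduction

Training text is rarely a representative sample of the text one wants to generate. When the variables that drive its selection are recorded, one can correct for them by reweighting real text or by generating synthetic text for the underrepresented cases. DoubleGen (Luedtke & Fukumizu, 2025) combines the two corrections, so that its error involves the product of theirs.

Suppose, for instance, that a retailer observes reviews only from customers who received an invitation, and wants a model of the reviews it would see if everyone were invited. It fits a propensity model for invitations and a conditional language model for reviews. That language model will occasionally write something that no customer would write. Rare events of this kind barely affect its cross-entropy. In a doubly robust objective, however, synthetic text receives both positive and negative weights, and the log-likelihood of one long sequence can be enormous. Can double robustness survive long sequences and a hallucinating outcome model?

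To state the question precisely, let $(X,A,Y)\sim P$, where $A=1$ marks receipt of the intervention. Let $q_x$ be the law of $Y$ given $A=1$ and $X=x$. Under consistency, positivity and no unmeasured confounding, the counterfactual law is $\mathbb P=\int q_x\,P_X(dx)$. We receive $n$ independent observations and $M$ candidate models $\{p_\theta\}$. We seek a distribution $\hat p$ with small regret
$$
\mathrm{Reg}(\hat p)=D_{\rm KL}(\mathbb P\,\|\,\hat p)-\min_\theta D_{\rm KL}(\mathbb P\,\|\,p_\theta).
$$
The coefficient on the second term is one. This matters because a language model's approximation error typically grows with the sequence length.

**Table 1:** Worst-case expected regret when the inverse propensity has relative $L^2$ error $\varepsilon_\alpha$ and the outcome model has Hellinger error $\varepsilon_\psi$ uniformly in $x$. The last column fixes $M$ and sets both errors to $n^{-1/4}$.

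| Procedure | Regret | Example |
|---|---|---|
| Any that sees only augmented inverse probability weighted (AIPW) risks | $\gtrsim \varepsilon_\psi^2(\varepsilon_\alpha+n^{-1/2})$ | $n^{-3/4}$ |
| Any that sees only the population weighted, plug-in and AIPW risks | $\gtrsim\min\{\varepsilon_\alpha^2,\varepsilon_\alpha\varepsilon_\psi^2\}$ | $n^{-3/4}$ |
| Minimax optimal | $\asymp(\log M)/n+\varepsilon_\alpha^2\varepsilon_\psi^2$ | $n^{-1}$ |

**Contributions.** We find the minimax regret, up to constants, for every pair of distributions of pointwise nuisance errors (Sec. 5.3). We give one procedure, FilterGen, that nearly attains all of these rates at once (Secs. 3 and 5.2). We prove that AIPW risks discard information needed to attain them, and that DoubleGen's error can grow linearly with the sequence length even when both nuisances are exact (Sec. 5.4).

## 2 Related work and motivation

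The closest work is that of Luedtke & Fukumizu (2025), who minimize an AIPW estimate (Robins et al., 1994) of a generative training loss. Their general theorem assumes a bounded loss and a curvature condition, and it multiplies the approximation error by four. For language models, their curvature constant is exponential in the length, and they leave better dependence on length to future work. They measure the error of the outcome model $\hat q_x$ by $\operatorname{ess\,sup}_x\chi^2(\hat q_x\|q_x)$, which is infinite under any hallucination. They also ask for lower bounds that reflect nuisance error. We address both questions, treating the nuisance estimates as black boxes.

Later work develops debiased flow matching (Dance et al., 2026; Guan et al., 2026) and general interventions (Kim et al., 2026). These methods also debias a training objective, as in orthogonal statistical learning (Foster & Syrgkanis, 2023). Kennedy et al. (2023) study counterfactual densities and their aggregation. Lan & Syrgkanis (2024) obtain doubly robust aggregation bounds for treatment effects under squared loss.

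Our lower bounds use the structure-agnostic framework of Balakrishnan et al. (2023), and their mixture constructions descend from Robins et al. (2009). In this framework AIPW is optimal for average treatment effects (Jin & Syrgkanis, 2024). We show that this optimality does not extend to Kullback–Leibler (KL) loss.

Without confounding, averaged Bayesian mixtures have regret $O((\log M)/n)$ under no boundedness assumption (Barron, 1987; Yang & Barron, 1999). The role of sequence length is studied by Foster et al. (2024), Rohatgi et al. (2025) and Xu et al. (2026). The classical mixture argument breaks down under negative weights, whose instability is also familiar from positive-unlabeled learning (Kiryo et al., 2017).

We borrow three further ideas. Removing data to restore a second-moment bound comes from robust estimation (Diakonikolas et al., 2017; Steinhardt et al., 2018). Our final optimization step is the star procedure of Audibert (2007). Bounded functions of square-root likelihood ratios are central to Baraud et al. (2017).

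## 3 Proposed approach

We take the outcome space $\mathcal Y$ to be finite, such as the set $[k]^d$ of token sequences of length $d$. No upper bound depends on its size. We write $\nu f=\sum_y f(y)\nu(y)$ and assume that $\min_\theta D_{\rm KL}(\mathbb P\|p_\theta)<\infty$.

Let $\alpha(x)=1/P(A=1\mid X=x)$. We are given an estimate $\hat\alpha$ and a sampler for an estimate $\hat q_x$ of $q_x$. Both are treated as fixed, as they are after conditioning on a separate training sample. There is one regularity condition.

**C1)** *Overlap:* $\alpha$ and $\hat\alpha$ take values in $[1,B]$ for a known constant $B$.

DoubleGen minimizes $\theta\mapsto T_{\rm AIPW}(-\log p_\theta)$, where
$$
T_{\rm AIPW}f=\frac1n\sum_{i=1}^n\Big[A_i\hat\alpha(X_i)\{f(Y_i)-\hat q_{X_i}f\}+\hat q_{X_i}f\Big].\tag{1}
$$

Our starting point is that confounding changes the expectation of a nonnegative function by at most a factor of $B$. Real data therefore reveal second moments up to a constant, however poor the nuisances are. Algorithm 1 removes synthetic draws until their second moments are of the size seen in real data. It does not renormalize the remaining draws, so the weighting term takes over for whatever is removed.

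Let $m=\lfloor n/3\rfloor\ge2$, and form three disjoint folds of size $m$.

> **Algorithm 1 (Filter)**
>
> **Require:** a finite family $\mathcal F$ of functions $\mathcal Y\to[-F,F]$, and folds 2 and 3.
>
> 1. **Real moments.** Set $S(f)=\frac Bm\sum_{\text{fold 2}}A_if(Y_i)^2$ and $\Lambda=\log\{m(7|\mathcal F|+m)\}$.
> 2. **Synthetic data.** For each $i$ in fold 3, draw $\hat Y_{i1},\dots,\hat Y_{im}$ independently from $\hat q_{X_i}$. For $\omega\in[0,1]^{m\times m}$, define
> $$\zeta_i^\omega(f)=\frac1m\sum_l\omega_{il}f(\hat Y_{il}),\qquad u_i^\omega=\frac1m\sum_l(1-\omega_{il}),\qquad W^\omega(f)=\frac1m\sum_i\zeta_i^\omega(f^2).$$
> 3. **Removal.** For each power of two $j\le m$, let $\omega^j$ minimize the sum of the $j$ largest $u_i^\omega$, subject to
> $$W^\omega(f)\le17\{S(f)+BF^2\Lambda/m\}\quad\text{for all }f\in\mathcal F.$$
> Let $\hat\omega$ be the entrywise maximum of the $\omega^j$.
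> 4. **Return** the linear functional
> $$Tf=\frac1m\sum_{\text{fold 3}}\Big[A_i\hat\alpha(X_i)\{f(Y_i)-\zeta_i^{\hat\omega}(f)\}+\zeta_i^{\hat\omega}(f)\Big].$$

Each problem in step 3 is a linear program for which $\omega=0$ is feasible. The choice $j=1$ suits an outcome model that is slightly wrong everywhere. A large $j$ suits one that is badly wrong at a few covariate values. A draw is kept if any of these programs keeps it.

Algorithm 2 first builds an anchor distribution $\bar p$, relative to which likelihoods can be clipped at little cost. It then applies the filter.

> **Algorithm 2 (FilterGen)**
>
> 1. **Anchor.** Start from uniform weights $\mu_1$ on the candidates. For $t=1,\dots,m$ in fold 1, set $\bar p_t=\sum_\theta\mu_t(\theta)p_\theta$. Leave the weights unchanged if $A_t=0$. Otherwise set
> $$\mu_{t+1}(\theta)\propto\mu_t(\theta)\max\{1,\ p_\theta(Y_t)/(m\bar p_t(Y_t))\}.$$
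> Let $\bar p=m^{-1}\sum_t\bar p_t$.
> 2. **Clipping.** Set $g_\theta=\min\{p_\theta/\bar p,m\}+1/m$, with $0/0=0$. Let $\mathcal L=\{2^{-j}:0\le j\le\lceil3\log_2m\rceil\}$. Let $\mathcal G$ consist of all $(1-\lambda)g_\theta+\lambda g_{\theta'}$ with $\lambda\in\mathcal L$.
> 3. **Filtering.** Obtain $T$ from Algorithm 1 with $\mathcal F=\{\log(g/g'):g,g'\in\mathcal G\}$ and $F=\log(m^2+1)$.
> 4. **Risk minimization.** Choose $\theta_1$ to maximize $T\log g_\theta$. Then choose $\theta_2$ and $\hat\lambda\in\mathcal L$ to maximize $T\log\{(1-\lambda)g_{\theta_1}+\lambda g_\theta\}$.
> 5. **Return** $\hat p=\{(1-\hat\lambda)p_{\theta_1}+\hat\lambda p_{\theta_2}+\bar p/m\}/(1+1/m)$.

The output is a mixture of the candidates. The algorithm uses $m^2$ synthetic draws, $O(Mn^2)$ likelihood evaluations, and $O(\log n)$ linear programs of size polynomial in $M$ and $n$.

## 4 Examples of candidate families

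**Example 1** (Trained language models). The candidates may be checkpoints trained on separate data, including naive, weighted, plug-in and DoubleGen fits. Their architectures and supports are unrestricted. A regret bound says that the output has nearly the counterfactual cross-entropy of the best checkpoint.

**Example 2** (A parametric architecture). Let $\theta$ range over the unit ball of $\mathbb R^D$, and let each next-token log-probability be $G$-Lipschitz in $\theta$. A $1/(ndG)$-net approximates every sequence log-likelihood within $1/n$. It can be chosen with $\log M\le D\log(1+2ndG)$. Regret against the whole architecture therefore depends only logarithmically on the length $d$.

## 5 Theoretical guarantees

### 5.1 Overview

Write $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The pointwise nuisance errors are
$$
\delta(x)=\hat\alpha(x)/\alpha(x)-1,\qquad h(x)=H(q_x,\hat q_x).
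$$
We have $h^2(x)\le\min\{2,D_{\rm KL}(q_x\|\hat q_x)\}$. This KL divergence is the outcome model's excess next-token cross-entropy, summed over positions. It is the quantity that ordinary training controls, and it permits hallucination.

Let $v^\downarrow$ denote the nonincreasing function on $[0,1]$ whose distribution is that of $v(X)$. Our remainder is
$$
\mathcal R=\int_0^1(\delta^2)^\downarrow(h^2)^\downarrow=\int_0^\infty\!\!\int_0^\infty\min\{P_X(\delta^2>s),P_X(h^2>t)\}\,ds\,dt.\tag{2}
$$
It vanishes if either nuisance is correct. By (2) and Hölder's inequality,
$$
E[\delta^2h^2]\le\mathcal R\le\|\delta\|_{s_1}^2\|h\|_{s_2}^2\qquad\text{whenever }1/s_1+1/s_2=1/2.\tag{3}
$$
Norms are taken under $P_X$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $B$. All proofs are in the appendices.

### 5.2 Regret bound for FilterGen

Let $\mathcal R_m$ be (2) computed under the empirical distribution of the covariates in fold 3. The minimum is concave, so $E\mathcal R_m\le\mathcal R$. Put $J=1+\lfloor\log_2m\rfloor$ and $\rho=\Lambda/m+\mathcal R+\mathcal R_m$.

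**Proposition 1** (Accuracy of the filter). *Under C1, for a fixed family $\mathcal F$, with probability at least $1-1/m$,*
$$
|Tf-\mathbb Pf|\lesssim\sqrt{J\rho\,(\mathbb Pf^2+F^2\Lambda/m)}\qquad\text{for all }f\in\mathcal F.
$$

The second moment on the right is taken under the true counterfactual law. Second moments under the outcome model do not appear.

**Theorem 1** (FilterGen regret bound). *Under C1, for every family of $M$ candidates and every $n\ge6$,*
$$
E\,\mathrm{Reg}(\hat p)\lesssim(\log n)^2\left\{\frac{\log(Mn)}n+\mathcal R\right\}.
$$

Since $|\delta|\le|\hat\alpha-\alpha|$ and $H^2\le\chi^2$, the remainder $\mathcal R$ is at most the nuisance product in DoubleGen's language model guarantee. It is also at most $2\|\delta\|_2^2$, even when real and synthetic text have disjoint supports.

### 5.3 Minimax optimality

Fix nonincreasing error profiles $a:[0,1]\to[0,B^2]$ and $b:[0,1]\to[0,2]$. A *problem* specifies the covariate and outcome spaces, $M$ candidates, $\hat\alpha$ and $\hat q$. Let $\mathcal P(a,b)$ contain the laws $P$ that satisfy C1 and have $(\delta^2)^\downarrow\le a$ and $(h^2)^\downarrow\le b$ almost everywhere. The infimum below ranges over all randomized procedures, which may know the problem and the profiles.

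**Theorem 2** (Minimax regret). *For all $B\ge4$, $M\ge2$, $n\ge1$ and profiles $a,b$,*
$$
\sup_{\rm problems}\ \inf_{\hat p}\ \sup_{P\in\mathcal P(a,b)}E\,\mathrm{Reg}(\hat p)\ \asymp\ \frac{\log M}n+\int_0^1a(s)b(s)\,ds.
$$
*The lower bound holds even if $\mathbb P$ is known to be one of the candidates.*

There are no extra logarithms here. The upper bound uses a sequential procedure tuned to the profiles (Appx. C). Theorem 1 shows that ignorance of the profiles costs at most logarithmic factors.

**Corollary 1** (Errors measured by norms). *Let $\varepsilon_\alpha,\varepsilon_\psi\in(0,1]$. Replace the profile constraints by $\|\delta\|_{s_1}\le\varepsilon_\alpha$ and $\|h\|_{s_2}\le\varepsilon_\psi$. The minimax regret has order*
$$
\frac{\log M}n+\begin{cases}\varepsilon_\alpha^2\varepsilon_\psi^2&\text{if }1/s_1+1/s_2=1/2,\\ \min\{\varepsilon_\alpha^2,\varepsilon_\psi^2\}&\text{if }s_1=s_2=2.\end{cases}
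$$

Mean-square control of both nuisances is the usual assumption for average treatment effects. Under KL loss it gives only a singly robust rate.

One might also hope to replace $\mathcal R$ by the smaller quantity $E[\delta^2h^2]$. This is impossible.

**Proposition 2** (Pointwise correctness is not enough). *For $B\ge4$ and every $n$, there is a problem with two candidates in which every procedure has worst-case expected regret $\gtrsim n^{-1/2}$ over the laws satisfying C1 and $\delta(x)h(x)=0$ for all $x$.*

### 5.4 Limits of augmented weighting

The functional (1) is a signed measure on $\mathcal Y$. Call a procedure *AIPW-based* if it depends on the sample only through this measure. It may use any loss, penalty, discriminator or aggregation rule. It may also know $\hat\alpha$, $\hat q$ and their error bounds.

**Theorem 3** (AIPW is suboptimal). *Let $B\ge4$ and $\varepsilon_\alpha,\varepsilon_\psi\in(0,1]$. Consider laws satisfying C1 for which $\mathbb P$ is one of two candidates, $\|\delta\|_2\le\varepsilon_\alpha$, and $\sup_xD_{\rm KL}(q_x\|\hat q_x)\le\varepsilon_\psi^2$.*

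*(i) For every $n$, there is a problem in which every AIPW-based procedure has worst-case expected regret $\gtrsim\varepsilon_\psi^2(\varepsilon_\alpha+n^{-1/2})$.*

*(ii) Suppose a procedure instead sees only the three population functionals $E[A\hat\alpha(X)f(Y)]$, $E[\hat q_Xf]$ and $E[T_{\rm AIPW}f]$, for all $f$. There is a problem in which every such procedure has worst-case expected regret $\gtrsim\min\{\varepsilon_\alpha^2,\varepsilon_\alpha\varepsilon_\psi^2\}$.*

By Corollary 1, regret of order $n^{-1}+\varepsilon_\alpha^2\varepsilon_\psi^2$ is attainable over these laws. Part (ii) shows that combining the three standard population risks does not close the gap.

For the cross-entropy objective there is a further cost in sequence length, which ordinary maximum likelihood avoids in the same example.

**Proposition 3** (Dependence on length). *For all $n\ge2$ and $d\ge8$, there are two models on $\{0,1\}^d$ and a law $P$ with $\alpha\equiv4$ such that both statements hold:*

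- *Maximum likelihood on $n$ draws from $\mathbb P$ always returns $\mathbb P$.*
- *With probability at least $1/(8e)$, DoubleGen with exact nuisances returns a model whose total variation and KL errors are both at least $\min\{1/4,d/(16n)\}$.*

## 6 Discussion of implications and extensions

**Which errors of the outcome model matter.** Our procedures see a sequence only through the vector $(p_\theta(y)/\sum_{\theta'}p_{\theta'}(y))_\theta$. The upper bounds therefore hold with $h(x)$ computed between the two laws of this vector. Defects of synthetic text that leave its law unchanged cost nothing.

**Other generative losses.** Proposition 1 does not use the logarithmic loss. Taking $\mathcal F$ to consist of differences of any bounded loss gives a filtered risk estimate under the same Hellinger condition.

**Limitations.** FilterGen is polynomial in $M$, and hence exponential in $D$ in Example 2. We do not give a scalable training method or an empirical evaluation. We also do not know whether adaptation requires any logarithmic factor. Our lower bounds concern nuisance estimates of specified accuracy, and additional structure such as smoothness may allow faster rates.

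# Appendices

## A Preliminaries

Write $V(f)=\mathbb Pf^2$ and $\log_+=\max\{\log,0\}$. Let $\theta^\star$ minimize $D_{\rm KL}(\mathbb P\|p_\theta)$. Under C1 we have $|\delta|\le B$, and for $f\ge0$,
$$
\mathbb Pf/B\le E[Af(Y)]\le\mathbb Pf.\tag{S1}
$$
Let $\zeta$ be conditionally independent of $(A,Y)$ given $X$, and put $Z=A\hat\alpha(X)f(Y)+\{1-A\hat\alpha(X)\}\zeta$. Conditioning on $X$ gives
$$
EZ=\mathbb Pf+E[\delta(X)(q_Xf-\zeta)],\qquad EZ^2\le2B^2\{V(f)+E\zeta^2\}.\tag{S2}
$$

We use two forms of Chernoff's inequality. If $\bar Z$ is the average of $m$ independent variables in $[0,R]$, then each of
$$
\bar Z\le2E\bar Z+R\Lambda/m,\qquad E\bar Z\le2\bar Z+2R\Lambda/m\tag{S3}
$$
fails with probability at most $e^{-\Lambda}$.

**Lemma S1** (Removing synthetic mass). *Let $h=H(q,\hat q)$ and $\omega^\circ(y)=1\{\hat q(y)\le4q(y)\}$. For every $f$:*

*(i) $\hat q(1-\omega^\circ)\le4h^2$ and $\hat q(\omega^\circ f^2)\le4qf^2$.*

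*(ii) For every $\omega:\mathcal Y\to[0,1]$, with $u=\hat q(1-\omega)$,*
$$
|\hat q(\omega f)-qf|\le2\sqrt{(h^2+u)\{\hat q(\omega f^2)+qf^2\}}.
$$

*Proof.* Where $\omega^\circ=0$ we have $(\sqrt{\hat q}-\sqrt q)^2\ge\hat q/4$. This gives the first claim in (i), and the second follows from the definition of $\omega^\circ$.

For (ii), put $\nu=\omega\hat q$. Since $(1-\sqrt\omega)^2\le1-\omega$, we have $\sum(\sqrt\nu-\sqrt q)^2\le2(h^2+u)$. Also $\sum f^2(\sqrt\nu+\sqrt q)^2\le2(\nu f^2+qf^2)$. Apply Cauchy–Schwarz to $\sum f(\nu-q)$. ∎

**Lemma S2** (Two mixtures). *Take two priors on $P$, under which $\mathbb P$ equals the candidates $p_0$ and $p_1$, respectively. Suppose the two marginal laws of a procedure's input are within total variation $1/2$. Then its worst-case expected regret is at least $H^2(p_0,p_1)/8$.*

*Proof.* For any output $\hat p$, the sum of the two KL errors is at least $H^2(p_0,\hat p)+H^2(p_1,\hat p)\ge H^2(p_0,p_1)/2$. Integrate against the common part of the two marginal laws, which has mass at least $1/2$. ∎

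## B Proofs of the guarantees for FilterGen

### B.1 Proof of Proposition 1

Write $\delta_i=\delta(X_i)$ and $h_i=h(X_i)$. We compare $\hat\omega$ with the oracle weights $\omega^\circ_{il}=1\{\hat q_{X_i}(\hat Y_{il})\le4q_{X_i}(\hat Y_{il})\}$. A superscript $\circ$ marks a quantity computed with these weights.

**Step 1: the oracle weights are feasible.** By Lemma S1(i), (S1) and (S3), the following hold for all $f$ and $i$, except with probability $(3|\mathcal F|+m)e^{-\Lambda}$:
$$
\begin{aligned}
W^\circ(f)&\le8V(f)+F^2\Lambda/m,&\qquad V(f)&\le2S(f)+2BF^2\Lambda/m,\\
S(f)&\le2BV(f)+BF^2\Lambda/m,&\qquad u_i^\circ&\le8h_i^2+\Lambda/m.
\end{aligned}
$$
The first row shows that $\omega^\circ$ satisfies the constraints of Algorithm 1. There are $J$ programs, and $\hat\omega\le\sum_j\omega^j$. Hence
$$
W^{\hat\omega}(f)+W^\circ(f)\lesssim J\{V(f)+F^2\Lambda/m\}.\tag{S4}
$$

**Step 2: little mass is removed.** Let subscripts in parentheses denote decreasing order. We have $u_i^{\hat\omega}\le u_i^{\omega^j}$ for each $j$. Optimality of $\omega^j$ therefore gives $\sum_{i\le j}u_{(i)}^{\hat\omega}\le\sum_{i\le j}u_{(i)}^\circ$ whenever $j$ is a power of two. Rounding down to a power of two extends this to every $j\le m$, with a factor of two on the right.

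The rearrangement inequality and summation by parts now yield
$$
\frac1m\sum_i\delta_i^2(u_i^{\hat\omega}+u_i^\circ)\le\frac3m\sum_i\delta^2_{(i)}u_{(i)}^\circ\le24\mathcal R_m+\frac{3B^2\Lambda}m\lesssim\rho.\tag{S5}
$$

**Step 3: the oracle functional is accurate.** The variable $T^\circ f$ is an average of independent terms bounded by $2BF$. By (S2) and Lemma S1(i), their second moments are at most $10B^2V(f)$.

Lemma S1 also gives $|\hat q_x(\omega^\circ f)-q_xf|\le10h(x)\sqrt{q_xf^2}$. By (S2), Cauchy–Schwarz and (3), the bias of $T^\circ f$ is at most $10\sqrt{\mathcal RV(f)}$ in absolute value. Bernstein's inequality then gives, for all $f$ and except with probability $2|\mathcal F|e^{-\Lambda}$,
$$
|T^\circ f-\mathbb Pf|\lesssim\sqrt{\rho V(f)}+F\Lambda/m.\tag{S6}
$$

**Step 4: the two functionals are close.** Put $e_i=\zeta_i^{\hat\omega}(f)-\zeta_i^\circ(f)$, so that
$$
Tf-T^\circ f=\frac1m\sum_i\{1-A_i\hat\alpha(X_i)\}e_i.
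$$
For $v,w\in[0,1]$, we have $|v-w|\le\min\{1,\ v+w,\ 2-v-w\}$. Cauchy–Schwarz therefore gives
$$
e_i^2\le\min\{1,u_i^{\hat\omega}+u_i^\circ\}\,\{\zeta_i^{\hat\omega}(f^2)+\zeta_i^\circ(f^2)\}.
$$

Condition on fold 2, the covariates in fold 3, and the synthetic draws. The $e_i$ are then fixed. The variables $1-A_i\hat\alpha(X_i)$ are independent, have means $-\delta_i$, and have ranges of length at most $B$. Apply Cauchy–Schwarz to the conditional mean and Hoeffding's inequality to the fluctuation. Except with probability $2|\mathcal F|e^{-\Lambda}$, for all $f$,
$$
|Tf-T^\circ f|\le\left[\Big\{\frac1m\sum_i\delta_i^2(u_i^{\hat\omega}+u_i^\circ)\Big\}^{1/2}+B\sqrt{\Lambda/m}\right]\sqrt{W^{\hat\omega}(f)+W^\circ(f)}.
$$
Combining this with (S4)–(S6) proves the bound. The total failure probability is at most $(7|\mathcal F|+m)e^{-\Lambda}=1/m$. ∎

### B.2 Proof of Theorem 1

**Step 1: clipping costs little.** In the anchor update, each normalizing constant is at most $1+1/m$. Since $\mu_{m+1}(\theta^\star)\le1$,
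$$
\sum_{t:A_t=1}\log_+\frac{p_{\theta^\star}(Y_t)}{m\bar p_t(Y_t)}\le\log M+1.
$$
The distribution $\bar p_t$ depends only on earlier observations. Moreover, $v\mapsto\log_+(z/v)$ is convex for each $z\ge0$. Taking expectations and using (S1) and Jensen's inequality gives
$$
E\,\mathbb P\log_+\frac{p_{\theta^\star}}{m\bar p}\le\frac{B(\log M+1)}m.\tag{S7}
$$

Write $g_1=g_{\theta_1}$, $g^\star=g_{\theta^\star}$ and $\hat g=(1-\hat\lambda)g_1+\hat\lambda g_{\theta_2}$. By construction,
$$
\hat p\ge\frac{\bar p\,\hat g}{1+1/m},\qquad p_{\theta^\star}\le\bar p\,g^\star\max\Big\{1,\frac{p_{\theta^\star}}{m\bar p}\Big\}.
$$
Consequently,
$$
\mathrm{Reg}(\hat p)\le\mathbb P\log_+\frac{p_{\theta^\star}}{m\bar p}+\mathbb P\log\frac{g^\star}{\hat g}+\frac1m.\tag{S8}
$$

**Step 2: the filtered objective is nearly strongly concave.** Condition on fold 1, and work on the event in Proposition 1. Put $U(g)=T\log g$, $\Delta(g,g')=\mathbb P\log^2(g/g')$ and $c=1/(12F)$. By the arithmetic–geometric mean inequality, for $g,g'\in\mathcal G$,
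$$
|(T-\mathbb P)\log(g/g')|\le\frac c{100}\Delta(g,g')+\xi,\qquad\xi=CFJ\rho.\tag{S9}
$$
Here $C\ge1$ depends only on $B$, so $\xi\ge1/m$.

Integrating $\tanh z\ge z/(1+z)$ over $z\ge0$ gives $\log\cosh z\ge z^2/\{2(1+|z|)\}$. Since $|\log(g/g')|\le F$ and $F\ge1$, the midpoint $g''=(g+g')/2$ satisfies
$$
\log g''-\tfrac12\log g-\tfrac12\log g'=\log\cosh\{\tfrac12\log(g/g')\}\ge c\log^2(g/g').
$$
Both $\Delta(g'',g)$ and $\Delta(g'',g')$ are at most $\Delta(g,g')$. Thus, if $g''\in\mathcal G$, (S9) implies
$$
U(g'')\ge\tfrac12U(g)+\tfrac12U(g')+0.99\,c\,\Delta(g,g')-\xi.\tag{S10}
$$

**Step 3: the star argument.** We have $U(g_1)\ge U(g^\star)$. The midpoint of $g_1$ and $g^\star$ is available in the second optimization, so (S10) gives
$$
U(\hat g)-U(g^\star)\ge0.99\,c\,\Delta(g_1,g^\star)-\xi.
$$

If $\hat\lambda$ is not the smallest element of $\mathcal L$, then the midpoint of $g_1$ and $\hat g$ is also available. Applying (S10) to this pair gives
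$$
U(\hat g)-U(g^\star)\ge U(\hat g)-U(g_1)\ge c\,\Delta(g_1,\hat g)-2\xi.
$$
If $\hat\lambda$ is the smallest element, then $\hat\lambda\le m^{-3}$ and $|\log(\hat g/g_1)|\le1/m$. The same inequality follows from $U(\hat g)\ge U(g_1)$.

Average the last two displays, and use $\Delta(\hat g,g^\star)\le2\Delta(g_1,g^\star)+2\Delta(g_1,\hat g)$. This gives
$$
U(\hat g)-U(g^\star)\ge(c/8)\Delta(\hat g,g^\star)-2\xi.
$$
By (S9), we conclude that $\mathbb P\log(g^\star/\hat g)\le3\xi$.

Off the event in Proposition 1, this quantity is at most $F$. Take expectations in (S8) and use (S7). The theorem follows from $E\mathcal R_m\le\mathcal R$, $FJ\lesssim(\log n)^2$ and $\Lambda\lesssim\log(Mn)$. ∎

## C Upper bounds in Theorem 2 and Corollary 1

Let $\Psi:[0,1]\to[0,\infty)$ be continuous and nondecreasing, with $\Psi(0)=0$. Define $\Psi^*(z)=\max_{u\in[0,1]}\{zu-\Psi(u)\}$ and $\bar h=\min\{4h^2,1\}$.

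**Proposition S1.** *Under C1, a procedure that knows $\Psi$ attains*
$$
E\,\mathrm{Reg}(\hat p)\lesssim\frac{\log M}n+E[\Psi(\bar h)+\Psi^*(\delta^2)].
$$

*Proof.* **The procedure.** Set $K=3B$, $c=1/(40\sqrt K)$ and $\eta=c/(2B^2)$. Start with uniform weights $\mu_1$. At round $t=1,\dots,n$, let $\bar p_t=\sum_\theta\mu_t(\theta)p_\theta$. For each $\theta$, put
$$
r=p_\theta/\bar p_t,\qquad f=2\big(\sqrt{\min\{r,K\}}-1\big),
$$
with $r=1$ where $\bar p_t=0$. We suppress the indices $(\theta,t)$.

At covariate $x$, choose $\omega:\mathcal Y\to[0,1]$ to minimize $c^2W+\Psi(u)$, where $W=\hat q_x(\omega f^2)$ and $u=\hat q_x(1-\omega)$. Compactness and continuity provide a measurable minimizer. Set $\zeta(x)=\hat q_x(\omega f)$ and
$$
Z=A_t\hat\alpha(X_t)\{f(Y_t)-\zeta(X_t)\}+\zeta(X_t),\qquad G_{\theta,t}=Z+BA_t\log_+\{r(Y_t)/K\}.
$$
Update $\mu_{t+1}(\theta)\propto\mu_t(\theta)e^{\eta G_{\theta,t}}$, and return $\hat p=n^{-1}\sum_t\bar p_t$.

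**Bias and variance.** Let $V_x=q_xf^2$. Comparing $\omega$ with $\omega^\circ$ from Lemma S1 gives $c^2W+\Psi(u)\le4c^2V_x+\Psi(\bar h)$. We also have $\zeta^2\le W$ and $h^2\le2\bar h$. Lemma S1(ii) and the inequality $zu\le\Psi(u)+\Psi^*(z)$ then give
$$
\begin{aligned}
|\delta|\,|\zeta-q_xf|+c\zeta^2&\le2cW+cV_x+\delta^2(h^2+u)/c\\
&\le9cV_x+(4/c)\{\Psi(\bar h)+\Psi^*(\delta^2)\}.
\end{aligned}
$$
Let $E_t$ denote expectation given the earlier rounds. Put $\Gamma=(4/c)E[\Psi(\bar h)+\Psi^*(\delta^2)]$. By (S2) and the choice of $\eta$,
$$
|E_tZ-\mathbb Pf|+\eta E_tZ^2\le10c\,V(f)+\Gamma=\frac{V(f)}{4\sqrt K}+\Gamma.\tag{S11}
$$

**The gains dominate the regret.** For $s>0$, we have $\log s\le s-1-(s-1)^2/(2\max\{1,s\})$. Hence
$$
\log r\le f-\frac{f^2}{4\sqrt K}+\log_+(r/K).
$$
By (S1) and (S11),
$$
\mathbb P\log(p_{\theta^\star}/\bar p_t)\le E_tG_{\theta^\star,t}+\Gamma.\tag{S12}
$$

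**The normalizing constants stay small.** We have $|\eta Z|\le4\eta B\sqrt K\le1$ and $\eta B\le1$. Use $e^z\le1+z+z^2$ for $|z|\le1$, and $(1+v)^{\eta B}\le1+\eta Bv$ for $v\ge0$. Since $eB\le K$, these give
$$
e^{\eta G_{\theta,t}}\le1+\eta Z+\eta^2Z^2+\eta A_t\{r(Y_t)-K\}_+.
$$
The definition of $f$ gives the identity $r-1=f+f^2/4+(r-K)_+$. By (S1) and (S11),
$$
E_te^{\eta G_{\theta,t}}\le1+\eta\,\mathbb P(r-1)+\eta\Gamma.
$$
The $\mu_t$-average of $r$ equals one at every $y$. Therefore $E_t\log\sum_\theta\mu_t(\theta)e^{\eta G_{\theta,t}}\le\eta\Gamma$.

Finally, $\mu_{n+1}(\theta^\star)\le1$ implies
$$
\eta\sum_tG_{\theta^\star,t}\le\log M+\sum_t\log\sum_\theta\mu_t(\theta)e^{\eta G_{\theta,t}}.
$$
Take expectations, and apply (S12) and Jensen's inequality. This gives $E\,\mathrm{Reg}(\hat p)\le(\log M)/(\eta n)+2\Gamma$. ∎

**Upper bound in Theorem 2.** Let $\bar b=\min\{4b,1\}$, and let $\ell(v)$ be the length of $\{s:\bar b(s)>v\}$. Choose $\Psi(u)=\int_0^ua(\ell(v))\,dv$.

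If $v<\bar b(s)$, then $\ell(v)\ge s$ and $a(\ell(v))\le a(s)$. If $v\ge\bar b(s)$, both inequalities reverse. Thus $u\mapsto a(s)u-\Psi(u)$ is maximized at $\bar b(s)$, and
$$
\Psi(\bar b(s))+\Psi^*(a(s))=a(s)\bar b(s).
$$
Both $\Psi$ and $\Psi^*$ are nondecreasing. Hence $E[\Psi(\bar h)+\Psi^*(\delta^2)]\le4\int ab$ throughout $\mathcal P(a,b)$. ∎

**Upper bounds in Corollary 1.** Apply Proposition S1 with the following choices.

- For $(s_1,s_2)=(2,\infty)$, take $\Psi(u)=B^2(u-4\varepsilon_\psi^2)_+$. Then $\Psi(\bar h)=0$ and $\Psi^*(\delta^2)\le4\varepsilon_\psi^2\delta^2$.
- For $(\infty,2)$, take $\Psi(u)=\varepsilon_\alpha^2u$. Then $\Psi^*(\delta^2)=0$.
- For finite $s_1,s_2$ with $1/s_1+1/s_2=1/2$, take $\Psi(u)=4\varepsilon_\alpha^2\varepsilon_\psi^2\{u/(4\varepsilon_\psi^2)\}^{s_2/2}$. Young's inequality gives $\Psi^*(z)\le4\varepsilon_\alpha^2\varepsilon_\psi^2(z/\varepsilon_\alpha^2)^{s_1/2}$.
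- For $(2,2)$, take $\Psi=0$ if $\varepsilon_\alpha\le\varepsilon_\psi$, and $\Psi(u)=B^2u$ otherwise. ∎

## D Proofs of the minimax lower bounds

In every construction, untreated units receive the same fixed outcome.

### D.1 Lower bounds in Theorem 2 and Corollary 1

**The complexity term.** Let $X$ take values in $\{0,\dots,M\}$, let $A=1$, and let $Y=X$. Use exact nuisances. With $\gamma=1/(2n)$, let $p_\theta$ put mass $\gamma$ at $\theta\in[M]$ and the rest at zero. Draw $\theta$ uniformly and set $P_X=p_\theta$.

With probability at least $1/2$, every observation is zero. On this event, $\theta$ remains uniform. The average of $D_{\rm KL}(p_\theta\|\hat p)$ over $\theta$ is minimized by $\hat p=M^{-1}\sum_\theta p_\theta$, where it equals $\gamma\log M$. The minimax regret is therefore at least $(\log M)/(4n)$.

**The nuisance term.** Fix integers $L\ge1$ and $N\ge n^2$. For $j\in[L]$, put
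$$
\sigma_j=\frac{\sqrt{a(j/L)}}{2B}\le\frac12,\qquad\tau_j=\frac{\sqrt{b(j/L)}}2<1.
$$
The covariate is $x=(j,i,v)\in[L]\times[N]\times\{-1,1\}$. Draw independent uniform signs $\lambda_{ji}$, and write $z=v\lambda_{ji}$. Under hypothesis $s\in\{-1,1\}$, set
$$
P_X(x)=\frac{1+s\sigma_jz}{2LN},\qquad\alpha(x)=2(1+s\sigma_jz)\in[1,3].
$$
A treated outcome is a pair $(j,y)$ with $y\in\{-1,1\}$, and $q_x(j,y)=(1+y\tau_jz)/2$. Take $\hat\alpha=2$ and $\hat q_x(j,y)=1/2$.

At level $j$, we have $\delta^2\le4\sigma_j^2\le a(j/L)$ and $h^2\le\tau_j^2\le b(j/L)$. Each level has probability $1/L$, and the profiles are nonincreasing. All these laws therefore belong to $\mathcal P(a,b)$.

For every choice of signs, the counterfactual law is
$$
p_s(j,y)=\frac{1+sy\sigma_j\tau_j}{2L}.
$$
Include $p_{-1}$ and $p_1$ among the candidates. They satisfy $H^2(p_{-1},p_1)\ge L^{-1}\sum_j\sigma_j^2\tau_j^2$.

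The block label $(j,i)$ is uniform under every law. Given this label, an untreated observation with coordinate $v$ has probability $(1/2+s\sigma_jz)/2$. A treated observation with coordinates $(v,y)$ has probability $(1+y\tau_jz)/8$. Averaging either expression over $\lambda_{ji}$ gives a value free of $s$.

The two mixtures thus agree whenever the $n$ block labels are distinct. Their total variation distance is at most $n^2/(2LN)\le1/2$. Lemma S2 bounds the minimax regret below by
$$
\frac1{128B^2L}\sum_{j=1}^La(j/L)b(j/L).
$$
Letting $L\to\infty$ gives a constant multiple of $\int ab$. The larger of our two lower bounds is at least half their sum, which proves Theorem 2.

For Corollary 1, use the constant profiles $a=\varepsilon_\alpha^2$ and $b=\varepsilon_\psi^2$ in the first case. In the second case, use $a=b=1_{[0,w]}$ with $w=\min\{\varepsilon_\alpha^2,\varepsilon_\psi^2\}$. ∎

### D.2 Proof of Proposition 2

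Let $L=\lceil2\sqrt n\rceil$ and $N\ge2n^2$. The covariate is $(i,v)$, where $i$ is uniform on $[N]$ and $v\in\{0,\dots,L\}$. Draw independent uniform indices $v_i\in[L]$. A treated outcome equals $1\{v=v_i\}$. The outcome model returns $1\{v\ge1\}$, and $\hat\alpha=2$.

Under hypothesis 0, given $i$, each value of $A$ has mass $1/4$ at $v=0$ and mass $1/(4L)$ at each $v\ge1$. Under hypothesis 1, move untreated mass $1/(4L)$ from $v=0$ to $v=v_i$.

Then $\alpha\in[1,3]$. The propensity estimate can be wrong only at $v\in\{0,v_i\}$, where the outcome model is exact. The two counterfactual laws, which we take as candidates, are Bernoulli with means $2/(4L)$ and $3/(4L)$. Their squared Hellinger distance is at least a constant times $1/L$.

The labels $i$ are distinct with probability at least $3/4$. Given distinct labels, the observations are independent under each mixture, with one-observation chi-squared divergence $1/(2L^2)$. By Pinsker's inequality, the total variation distance is at most $1/4+\sqrt{n/(4L^2)}\le1/2$. Apply Lemma S2. ∎

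## E Proofs of the limits of augmented weighting

### E.1 Proof of Theorem 3

Let $\mathcal Y=\{0,1\}$, $\kappa=\lceil2/\varepsilon_\psi^2\rceil$ and $\beta=1/\kappa$. Then $\varepsilon_\psi^2/3\le\beta\le\varepsilon_\psi^2/2$. For $0\le s\le\beta$,
$$
D_{\rm KL}(\mathrm{Bern}(s)\|\mathrm{Bern}(\beta))\le-\log(1-\beta)\le\varepsilon_\psi^2.
$$

**Part (i).** Let $X$ be uniform on $\{0,1\}$. Take $\hat\alpha=2$ and $\hat q_x=\mathrm{Bern}(\beta)$. The propensity at $x=1$ is $1/2$. Under both priors, the propensity $\pi$ at $x=0$ is uniform on $[1/2-\varepsilon_\alpha/4,1/2+\varepsilon_\alpha/4]$.

Under hypothesis 0, all outcomes are zero. Under hypothesis 1, $q_0=\mathrm{Bern}(0)$ and $q_1=\mathrm{Bern}(2t)$, where
$$
t=c_0\beta\max\{\varepsilon_\alpha,n^{-1/2}\}
$$
and $c_0\le1/2$ is a small absolute constant. Both priors satisfy the assumptions, with candidates $\mathrm{Bern}(0)$ and $\mathrm{Bern}(t)$.

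Let $N_x$ count the treated units with $X=x$, and let $N_+$ count the treated outcomes equal to one. The AIPW measure has total mass one, and its mass at one is
$$
\beta+\frac{2\beta}n(\kappa N_+-N_1-N_0).
$$

Condition on the covariates, and let $r$ of them equal zero. Then $N_0$ is a mixture of $\mathrm{Bin}(r,\pi)$ laws and is independent of $(N_1,N_+)$. Let $D_r$ be the total variation distance between $N_0$ and $N_0+1$.

The binomial probabilities $b_{r,j}(\pi)$ satisfy $b'_{r+1,j}=(r+1)(b_{r,j-1}-b_{r,j})$. Integrating over $\pi$ and summing absolute values over $j$ gives $D_r\le2/\{\varepsilon_\alpha(r+1)\}$. Also $D_r\le C/\sqrt{r+1}$ for an absolute constant $C$, because each of these binomial laws is unimodal with largest atom at most $C/\sqrt{r+1}$.

The two hypotheses differ only by the integer shift $\kappa N_+$. Given the covariates, $N_+$ has mean at most $nt$. Since $E[1/(r+1)]\le2/(n+1)$, the two laws of the AIPW measure are within total variation
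$$
\kappa nt\,ED_r\le\kappa t\min\{4/\varepsilon_\alpha,C\sqrt{2n}\}\le1/2
$$
for small enough $c_0$. The squared Hellinger distance between the candidates is at least $t$. Lemma S2 completes the proof.

**Part (ii).** Let $X\in\{1,2,3\}$ and $\hat\alpha=2$. The means of $q_x$ are $(1,0,0)$, and those of $\hat q_x$ are $(1,\beta,0)$. Put $w=\min\{\varepsilon_\alpha^2,\varepsilon_\alpha\beta\}/16$ and $g=(w,1/2,1/2-w)$. Under both hypotheses, let $P(X=x,A=1)=g_x/2$. The two covariate laws are
$$
\Big(w,\ \tfrac12+\tfrac w\beta,\ \tfrac12-w-\tfrac w\beta\Big)\qquad\text{and}\qquad\Big(2w,\ \tfrac12,\ \tfrac12-2w\Big).
$$

In both cases $\alpha(x)=2P_X(x)/g_x\in[1,4]$. Moreover, $E\delta^2=\sum_x\{g_x-P_X(x)\}^2/P_X(x)$. This is at most $5(w/\beta)^2$ in the first case and at most $w$ in the second. Both bounds are at most $\varepsilon_\alpha^2$.

Under either hypothesis, the weighted, plug-in and AIPW population measures have total mass one. Their masses at one are $w$, $2w+\beta/2$ and $2w$, respectively. The procedure therefore receives the same input under both.

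The counterfactual laws are $\mathrm{Bern}(w)$ and $\mathrm{Bern}(2w)$. Their squared Hellinger distance is at least $(\sqrt2-1)^2w$. Apply Lemma S2. ∎

### E.2 Proof of Proposition 3

Fix distinct sequences $y_0,y_1$, and put $\gamma=\min\{1/2,d/(8n)\}$. Let $X\sim\mathrm{Bern}(1/n)$, and let the propensity be $1/4$. When $X=0$, the outcome is $y_0$. When $X=1$, it is uniform on $\{y_0,y_1\}$.

The first model is $p_0=\mathbb P$, which puts mass $1/(2n)$ on $y_1$. The second model, $p_1$, returns $y_0$ with probability $1-\gamma$ and a uniform sequence otherwise. Let $f=\log(p_0/p_1)$. Since $1/n\le\gamma\le1/2$ and $d\ge8$,
$$
0<f(y_0)\le2\gamma,\qquad f(y_1)=\log\frac{2^d}{2n\gamma}\ge d\log2-\log(d/4)\ge d/2.
$$
Thus $f>0$ on the support of $\mathbb P$, and maximum likelihood always selects $p_0$.

Consider the event that exactly one unit has $X=1$, and that this unit is treated with outcome $y_0$. Its probability is $(1-1/n)^{n-1}/8\ge1/(8e)$. On this event, the AIPW measure puts mass $-3/(2n)$ on $y_1$. Hence
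$$
nT_{\rm AIPW}f=nf(y_0)-\tfrac32\{f(y_1)-f(y_0)\}\le\frac d4-\frac32\Big(\frac d2-1\Big)<0,
$$
so DoubleGen selects $p_1$. This model puts mass $\gamma(1-2^{1-d})\ge\gamma/2$ outside the support of $\mathbb P$. Its total variation and KL errors are both at least $\gamma/2$. ∎
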